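\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Optimal Running Time of Parameter-Server Methods for\\ Nonconvex Nonsmooth Optimization under Arbitrary Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a cluster can find an $\epsilon$-stationary point of a smooth nonconvex loss plus a convex nonsmooth regularizer from stochastic gradients. For a parameter server whose workers have arbitrary computing speeds, latencies, and uplink and downlink bit rates, we determine the optimal running time up to absolute constants. The lower bound holds for every randomized protocol, whatever its use of asynchrony, local steps or compression, once the dimension $d$ exceeds the iteration count $L\Delta/\epsilon^2$ by a logarithmic factor. Earlier lower bounds with limited bandwidth restrict the update rule and the compressor. A compressed proximal gradient method attains our bound. The result identifies the number of workers at which linear speedup ends. It also shows that any protocol that beats the fastest single worker by a large constant factor needs enough time to download $\Omega(dL\Delta/\epsilon^2)$ bits to a worker, even when all workers sample the same distribution. For arbitrary network topologies we prove a lower bound in terms of minimum cuts.
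\end{abstract}

\section{Introduction}

Large models are trained on clusters in the hope that $m$ machines will finish $m$ times sooner than one. Slow workers and slow links both stand in the way. Asynchronous updates \cite{hogwild,lian} were introduced to deal with the former, and message compression \cite{qsgd,diana} with the latter. A basic question is how much such techniques can achieve in principle.

We study this question for the regularized problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Psi(x):=f(x)+h(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and $h$ is convex and possibly nonsmooth. Zhu, Niu and Li \cite{zhu} proposed an asynchronous proximal stochastic gradient method for \eqref{eq:problem} on a parameter server. They stated a sufficient condition on the number of workers for linear speedup, and observed in experiments that communication erodes the speedup as workers are added. We ask where the speedup ends for the best possible method.

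When bandwidth is unlimited, the optimal running time was found by Tyurin and Richt\'arik \cite{rennala}. With limited bandwidth, the closest result is due to Tyurin \cite{limited}. He showed that the cost of sending the model to the workers limits scalability, up to polylogarithmic factors, for zero-respecting methods that compress by random sparsification. This leaves open whether a better code removes the limit. The restriction is substantial: a dense random sketch says something about every coordinate at once, so arguments that count discovered coordinates do not apply to it.

The usual way to remove such a restriction is to rotate the hard function at random \cite{carmon,arjevani}, but here that is not enough. In a chain of $T$ hidden directions the iterates have norm about $\sqrt T$. A query therefore needs a correlation of only $T^{-1/2}$ with the latest direction to make progress, and such a correlation can be conveyed with about $d/T$ bits. Charging this amount to each direction loses the whole factor $T$. We construct a function on which each step of the chain requires a \emph{constant} correlation with fresh random vectors.

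Our contributions are as follows.
\begin{itemize}
\item We determine the optimal running time for \eqref{eq:problem} on a parameter server with unequal workers, up to absolute constants (Theorem~\ref{thm:main}). The lower bound assumes nothing about the updates or the messages. To our knowledge, it is the first bound for this setting that covers all protocols and in which the dimension multiplies the full iteration count.
\item We obtain a necessary and sufficient condition for linear speedup (Corollary~\ref{cor:speedup}). Adding workers can compensate for slow uplinks, but not for slow downlinks.
\item We extend the lower bound to every undirected network, losing a factor polylogarithmic in the number of workers (Theorem~\ref{thm:network}). Arbitrary coding inside the network is allowed.
\end{itemize}

\section{Preliminaries}

Norms are Euclidean, $s_+=\max\{s,0\}$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

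\subsection{Stochastic Optimization Problems}
The loss is $f(x)=\E_\xi[F(x;\xi)]$. A \emph{query} at $x$ returns $\nabla F(x;\xi)$ for a fresh independent sample $\xi$, and nothing else. All workers sample the same distribution. Every node knows $h$ and all numerical parameters.

\subsection{Proximal Gradient Descent}
For a proper closed convex $h$ and $\eta>0$, write
\[
\prox_{\eta h}(x)=\arg\min_y\Big\{h(y)+\frac1{2\eta}\norm{y-x}^2\Big\}.
\]
Given an estimate $g$ of $\nabla f(x)$, a proximal gradient step moves to $\prox_{\eta h}(x-\eta g)$. We write $\partial\Psi=\nabla f+\partial h$ and call $x$ \emph{$\epsilon$-stationary} if $\dist(0,\partial\Psi(x))\le\epsilon$.

\subsection{Parallel Stochastic Optimization}
There are $m$ workers and one server. Worker $i$ makes one query at a time and receives the answer $\tau_i>0$ seconds later. Put $\tau_{\min}=\min_i\tau_i$. The server makes no queries. All other computation is free.

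A \emph{link} with rate $r$ and latency $\ell>0$ accepts one bit at each of the times $1/r,2/r,\dots$ and delivers it $\ell$ seconds later. An idle link sends zeros; allowing silence as a third symbol would at most double the rates. Worker $i$ has an uplink of rate $\alpha_i$ to the server and a downlink of rate $\beta_i$ from it, both with latency $\ell_i$.

A \emph{protocol} specifies the bits each node sends and the times and locations of its queries. These may be arbitrary measurable functions of unlimited shared randomness and of what the node has received so far. At a prescribed time a designated node, which may be a worker, outputs a point.

\section{Compressed Proximal Gradient Descent}

Let $\sigma^2$ bound the variance of a stochastic gradient and put $N=\sigma^2/\epsilon^2$. Within time of order $t$, the workers that can download a model, compute a gradient and reply are
\[
I(t)=\{i:\ \max\{\tau_i,\ell_i,d/\beta_i\}\le t\}.
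\]
We discount each of their gradients by the fraction of a vector that they can upload. This gives an effective batch size and two times:
\begin{equation}\label{eq:tstar}
\begin{gathered}
B(t)=\sum_{i\in I(t)}\frac{t}{\tau_i}\min\Big\{1,\frac{\alpha_it}{d}\Big\},\\
t_{\rm par}=\min\{t:B(t)\ge N\},\qquad t^*=\min\{N\tau_{\min},\,t_{\rm par}\}.
\end{gathered}
\end{equation}

We compress with signs of Gaussian projections, as in \cite{charikar}. Given $Y\in\R^d$, let $e\ge0$ be the least integer with $2^e\epsilon\ge\norm Y$. Append a nonnegative coordinate to $Y$ to obtain $\tilde Y\in\R^{d+1}$ of norm $2^e\epsilon$. Draw fresh shared vectors $\zeta_1,\dots,\zeta_b\sim\mathcal N(0,I_{d+1})$, and send $e$ and the $b$ signs of $\ip{\zeta_l,\tilde Y}$. The receiver forms
\[
\mathcal C_b(Y)=\text{the first $d$ coordinates of }\ 2^e\epsilon\sqrt{\pi/2}\cdot\frac1b\sum_{l=1}^b\operatorname{sign}(\ip{\zeta_l,\tilde Y})\,\zeta_l .
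\]

Algorithm~\ref{alg:main} combines known ideas. It compresses gradient differences \cite{diana} and model differences \cite{mcm,ef21p}, and weights unequal workers in the spirit of \cite{shadowheart}. Below, $L$ is the smoothness constant, $\Delta$ bounds the initial gap, and $K=L\Delta/\epsilon^2$. We fix $\nu=1/200$ and $D=15/\nu^2$, without trying to optimize them.

\begin{algorithm}[ht]
\caption{Compressed ProxSGD, used when $t=t_{\rm par}\le N\tau_{\min}$}\label{alg:main}
\begin{algorithmic}[1]
\State For $i\in I(t)$ set $n_i=t/\tau_i$, $\mu_i=\min\{1,\alpha_it/d\}$ and $b_i=\lceil Dd\mu_i\rceil$.
\State Set $x^0=y^0=r^0=0$ and $\bar K=\lceil K/\nu^2\rceil$.
\For{$k=0,\dots,\bar K-1$}
\State Each worker $i\in I(t)$ averages $\lceil Dn_i\rceil$ stochastic gradients at $y^k$ into $G_i^k$.
\State It pushes $M_i^k=\mathcal C_{b_i}(G_i^k-r^k)$.
\State The server forms $g^k=r^k+\sum_{i\in I(t)}n_i\mu_iM_i^k/B(t)$.
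\State It sets $x^{k+1}=\prox_{h/(2L)}(x^k-g^k/(2L))$.
\State It sends $Y^k=\mathcal C_{Dd}(L(x^{k+1}-y^k))$ and $R^k=\mathcal C_{Dd}(g^k-r^k)$ to these workers.
\State The server and the workers set $y^{k+1}=y^k+Y^k/L$ and $r^{k+1}=r^k+R^k$.
\EndFor
\State The server outputs one of $x^1,\dots,x^{\bar K}$, chosen uniformly.
\end{algorithmic}
\end{algorithm}

If $t_{\rm par}>N\tau_{\min}$, the fastest worker runs alone. It uses the same proximal step and output rule, with $g^k$ the average of $\lceil N/\nu^2\rceil$ stochastic gradients at $x^k$.

\section{Convergence Analysis}

\subsection{Assumptions and Metrics}
Throughout, $K=L\Delta/\epsilon^2\ge1$ and $N=\sigma^2/\epsilon^2\ge1$.

\begin{assumption}[Smoothness and initial point]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $h$ is proper, closed and convex. Moreover, $\Psi(0)-\inf\Psi\le\Delta$ and $\norm{\nabla f(0)}^2\le2L\Delta$.
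\end{assumption}
The last inequality is automatic when $h=0$. In general it fixes the range of the first message.

\begin{assumption}[Stochastic gradients]\label{as:noise}
For all $x$, $\E\nabla F(x;\xi)=\nabla f(x)$ and $\E\norm{\nabla F(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Message headers]\label{as:link}
On every link, rate times latency is at least $w:=\log_2\log_2(4mNK)$.
\end{assumption}
Thus the latency covers the time to send a header of a few bits. The lower bounds use only that this product is at least $1$.

Our metric is the \emph{optimal running time} $\mathcal T$. It is the infimum of the times at which some protocol outputs an $\epsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,C_0>0$ such that, for every parameter server satisfying Assumption~\ref{as:link}:
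\begin{enumerate}
\item[(i)] $\mathcal T\le CKt^*$ in every dimension;
\item[(ii)] $\mathcal T\ge cKt^*$ if $K\ge C_0$ and $d\ge C_0K\log(2mNK)$.
\end{enumerate}
The lower bound holds already for $h=0$ and additive Gaussian noise.
\end{theorem}

\begin{corollary}\label{cor:speedup}
Let all workers have parameters $(\tau,\ell,\alpha,\beta)$. Under the conditions of Theorem~\ref{thm:main}(ii),
\[
\mathcal T=\Theta\left(\frac{L\Delta}{\epsilon^2}\min\left\{N\tau,\ \ \tau+\ell+\frac d\beta+\frac{N\tau}{m}+\sqrt{\frac{N\tau d}{m\alpha}}\right\}\right).
\]
In particular, linear speedup, meaning $\mathcal T=O(KN\tau/m)$, holds if and only if
\[
m=O\left(1+\frac{\sigma^2}{\epsilon^2}\cdot\frac{\tau}{\tau+\ell+d/\alpha+d/\beta}\right).
\]
\end{corollary}

\begin{remark}[Uplink versus downlink]
The uplink term decreases with $m$, while the downlink term does not. Beating a single worker by a large constant factor takes time $\Omega(Kd/\beta)$, whatever code is used.
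\end{remark}

\begin{remark}[The value of asynchrony]
Algorithm~\ref{alg:main} needs only upper bounds on computing times and latencies, and lower bounds on rates. Theorem~\ref{thm:main} therefore also gives the worst-case time under arbitrary fluctuations within these bounds. Once the workers and their loads are chosen properly, stale updates and local steps improve this worst case by at most a constant factor.
\end{remark}

Now replace the star by any finite undirected graph. Each edge is a pair of opposite links of equal rate, which we call its capacity. Of the nodes, $m$ are workers and the others make no queries. For a nonempty set $S$ of workers, let $\kappa(S)$ be the least capacity of a cut that separates two members of $S$, with $\kappa(S)=\infty$ if $|S|=1$. Define
\[
t_{\rm net}=\min_S\ \max\left\{\max_{i\in S}\tau_i,\ \frac{N}{\sum_{i\in S}1/\tau_i},\ \frac d{\kappa(S)}\right\}.
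\]

\begin{theorem}\label{thm:network}
Let $q=\lceil\log_2m\rceil+2$. If Assumption~\ref{as:link} holds, $K\ge C_0q^5$ and $d\ge C_0K\log(2mNK)$, then $\mathcal T\ge c\,q^{-12}Kt_{\rm net}$.
\end{theorem}

\begin{remark}[Comparison with all-reduce]
Steiner trees for $S$ can be packed fractionally with total rate at least $\kappa(S)/2$ \cite{steiner}. If latency and pipeline start-up are neglected, minibatch ProxSGD with all-reduce along these trees takes time $O(Kt_{\rm net})$ times the word length. In that regime, Theorem~\ref{thm:network} leaves only logarithmic room for compression and network coding.
\end{remark}

\begin{remark}[Idea of the lower bound]
We start from a function whose nearly stationary points lie in $\Theta(K)$ small balls, which must be discovered in order. Inside each ball we hide the way onward behind two random vectors, called keys. Because the ball has constant radius, using a key requires $\Omega(d)$ bits of information about it. The second key is visible only to a worker that uses the first, and this excludes workers with slow downlinks. The remaining workers must estimate the second key through their uplinks. These two constraints produce \eqref{eq:tstar}.
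\end{remark}

\section{Related Work}

Minibatch proximal methods for \eqref{eq:problem} were analyzed in \cite{ghadimi}, and asynchronous versions were proposed in \cite{zhu}. Our proofs do not use the analysis of \cite{zhu}. The sequential lower bounds $\Omega(K)$ and $\Omega(KN)$ are due to \cite{carmon} and \cite{arjevani}. We take from these papers the idea of a randomly rotated chain. Optimal times without bandwidth limits appear in \cite{rennala}, with later developments in \cite{maranjyan,wu}. The near-optimality of synchronous methods in that setting is studied in \cite{begunov}.

Lower bounds for nonconvex optimization with compression \cite{huang,shadowheart,limited} restrict the method and the compressor. The tradeoff between computation and uplink compression for unequal workers appears in \cite{shadowheart}, and the downlink obstruction in \cite{limited}. Running times expressed through minimum cuts and Steiner tree packings are due to Tyurin \cite{bandwidth}. Our contribution relative to these works is to prove such limits for all protocols and, for parameter servers, with no logarithmic gap.

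Bit lower bounds for unrestricted protocols go back to \cite{tsitsiklis}; see also \cite{korhonen}. They concern convex problems in which the parties hold different functions. In our setting each worker could solve the problem alone, so computation and communication must be bounded together. Tradeoffs between samples and bits are known for distributed estimation \cite{zhang,braverman,barnes} and for convex optimization with quantized gradients \cite{acharya}. The first half of Lemma~\ref{lem:estimate} is the Fisher information argument of Barnes, Han and \"Ozg\"ur \cite{barnes}.

\section{Concluding Remarks}

In high dimension, solving \eqref{eq:problem} on a parameter server costs $\Theta(L\Delta/\epsilon^2)$ times the cost of one step. The cheapest step either runs on the fastest worker alone, or distributes a vector and then estimates a mean. No protocol can amortize this cost across steps by more than a constant factor. Our lower bounds do not cover dimensions below $K\log(2mNK)$, or oracles that allow a sample to be reused for variance reduction. The correct logarithmic factors for general networks also remain open.

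\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? NeurIPS, 2021.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{barnes} L. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
\bibitem{begunov} G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
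\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
\bibitem{ghadimi} S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program., 2016.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
\bibitem{ef21p} K. Gruntkowska, A. Tyurin, P. Richt\'arik. EF21-P and friends. ICML, 2023.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
\bibitem{korhonen} J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
\bibitem{steiner} Z. Li, B. Li, L. C. Lau. A constant bound on throughput improvement of multicast network coding in undirected networks. IEEE Trans. Inf. Theory, 2009.
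\bibitem{lian} X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. NeurIPS, 2015.
\bibitem{maranjyan} A. Maranjyan. First provably optimal asynchronous SGD for homogeneous and heterogeneous data. arXiv:2601.02523, 2026.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v c, P. Richt\'arik. Distributed learning with compressed gradient differences. Preprint, 2019.
\bibitem{hogwild} F. Niu, B. Recht, C. R\'e, S. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. NeurIPS, 2011.
\bibitem{mcm} C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. NeurIPS, 2021.
\bibitem{tsitsiklis} J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
\bibitem{limited} A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. Preprint, 2025.
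\bibitem{bandwidth} A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. Preprint, 2026.
\bibitem{shadowheart} A. Tyurin, M. Pozzi, I. Ilin, P. Richt\'arik. Shadowheart SGD. NeurIPS, 2024.
\bibitem{rennala} A. Tyurin, P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
\bibitem{wu} Y. Wu, L. Luo. Optimal asynchronous stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19379, 2026.
\bibitem{zhang} Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
\bibitem{zhu} R. Zhu, D. Niu, Z. Li. Asynchronous stochastic proximal methods for nonconvex nonsmooth optimization. arXiv:1802.08880, 2018.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:compress}
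We have $\E\,\mathcal C_b(Y)=Y$ and $\E\norm{\mathcal C_b(Y)-Y}^2\le(7d/b)(\norm Y^2+\epsilon^2)$.
\end{lemma}
\begin{proof}
By rotation invariance, $\E[\operatorname{sign}(\ip{\zeta,\tilde Y})\zeta]=\sqrt{2/\pi}\,\tilde Y/\norm{\tilde Y}$. Hence $\mathcal C_b(Y)$ is an average of $b$ independent unbiased terms. Each has second moment $(\pi/2)d(2^e\epsilon)^2$, and $(2^e\epsilon)^2\le4\norm Y^2+\epsilon^2$.
\end{proof}

\begin{lemma}[cf.\ \cite{ghadimi}]\label{lem:descent}
Let $x\in\operatorname{dom}h$ and $x^+=\prox_{h/(2L)}(x-g/(2L))$. Then
\begin{align*}
\Psi(x^+)&\le\Psi(x)-L\norm{x^+-x}^2+\norm{g-\nabla f(x)}^2/(2L),\\
\dist(0,\partial\Psi(x^+))&\le3L\norm{x^+-x}+\norm{g-\nabla f(x)}.
\end{align*}
\end{lemma}
\begin{proof}
Put $s=x^+-x$. Then $-g-2Ls\in\partial h(x^+)$, which gives the second inequality. It also gives $h(x^+)-h(x)\le-\ip{g,s}-2L\norm s^2$. Add $f(x^+)-f(x)\le\ip{\nabla f(x),s}+L\norm s^2/2$ and apply Young's inequality.
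\end{proof}

\begin{lemma}[Distributed estimation]\label{lem:estimate}
Let $\theta,Z_1,\dots,Z_m$ be independent $\mathcal N(0,I_n)$ vectors, and let party $i$ hold $X_i=\sqrt{\rho_i}\,\theta+Z_i$, where $\rho_i\ge0$. The parties write bits in a fixed order, $b_i$ of them by party $i$. Each bit is a function of its writer's input and the earlier bits. Let $\Pi$ be the transcript.

Let $\mathcal E_i$ be an event determined by $(\theta,\Pi,X_i)$ whose $\theta$-section has standard Gaussian measure at most $p$ for every value of $(\Pi,X_i)$. Then for every $H>0$,
\[
\Pr\Big[\bigcup_i\mathcal E_i\Big]\le\frac2H\Big(1+n\max_i\rho_i+\sum_i\rho_i\min\{n,b_i\}\Big)+2me^{-H/2}+me^{2H}p .
\]
\end{lemma}
\begin{proof}
The inputs that produce a transcript $\pi$ form a product set $\prod_i\mathcal A_i(\pi)$. Put $p_i(\pi;\theta)=\Pr[X_i\in\mathcal A_i(\pi)\mid\theta]$. We discard transcripts of probability zero, so these functions are positive and smooth in $\theta$. Giving each party its own parameter shows that
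\begin{equation}\label{eq:paste}
\sum_\pi\prod_ip_i(\pi;\theta_i)=1\qquad\text{for all }\theta_1,\dots,\theta_m .
\end{equation}

\emph{Information in the transcript.} Let
\[
\mathsf s_i=\nabla_\theta\log p_i(\Pi;\theta)=\sqrt{\rho_i}\,\E[Z_i\mid\Pi,\theta].
\]
Differentiating \eqref{eq:paste} in $\theta_i$ and $\theta_j$ gives $\E\ip{\mathsf s_i,\mathsf s_j}=0$ for $i\ne j$. Jensen's inequality gives $\E\norm{\mathsf s_i}^2\le\rho_in$.

For a second bound, suppose a standard Gaussian $Z$ has mean $\mu$ conditionally on an event of probability $p'$. Jensen's inequality applied to $e^{\ip{\mu,Z}}$ gives $e^{\norm\mu^2}\le e^{\norm\mu^2/2}/p'$. Thus $\norm{\mathsf s_i}^2\le2\rho_i\log(1/p_i(\Pi;\theta))$. Replacing the bits of party $i$ by fair coins shows that
\[
\E[1/p_i(\Pi;\theta)\mid\theta]=\sum_\pi\prod_{j\ne i}p_j(\pi;\theta)\le2^{b_i}.
\]
Hence $\E\norm{\mathsf s_i}^2\le2\rho_ib_i$.

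The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\int g\log g\le\frac12\int\norm{\nabla g}^2/g$ for a smooth positive probability density $g$, with density and integrals taken with respect to standard Gaussian measure. Apply it to each posterior of $\theta$ and average. With $\Lambda_0=\Pr[\Pi\mid\theta]/\Pr[\Pi]$, we get
\[
\E\log\Lambda_0\le\tfrac12\E\Big\lVert\sum_i\mathsf s_i\Big\rVert^2\le\mathcal I:=\sum_i\rho_i\min\{n,b_i\}.
\]
Since $\E[1/\Lambda_0]=1$, it follows that $\E(\log\Lambda_0)_+\le\mathcal I+1$.

\emph{Adding one private input.} Define a reference law $\mathbb Q_i$ of $(\theta,\Pi,X_i)$ as follows. The variables $\theta$ and $\Pi$ are independent with their true marginals, and $X_i$ is standard Gaussian conditioned on $\mathcal A_i(\Pi)$. Then $\mathbb Q_i(\mathcal E_i)\le p$. The density of the true law with respect to $\mathbb Q_i$ is
\[
\Lambda_0\cdot e^{\rho_i\norm\theta^2}\cdot e^{\sqrt{\rho_i}\ip{\theta,Z_i}-\rho_i\norm\theta^2/2}\cdot\frac{p_i(\Pi;0)}{p_i(\Pi;\theta)}.
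\]
Under the true law the last two factors each have mean $1$, the last one by \eqref{eq:paste}. Apply Markov's inequality to them, to $(\log\Lambda_0)_+$, and to $\max_i\rho_i\norm\theta^2$. Outside an event of probability at most
\[
(2/H)(\mathcal I+1+n\max_i\rho_i)+2me^{-H/2},
\]
all four factors are at most $e^{H/2}$ for every $i$. The part of $\mathcal E_i$ on which the density is at most $e^{2H}$ has probability at most $e^{2H}p$. Summing over $i$ completes the proof.
\end{proof}

\section{Convergence analysis for Compressed ProxSGD}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose first that $t=t_{\rm par}\le N\tau_{\min}$. Then $n_i\le N\le B(t)$. Condition on the start of round $k$ and put $A=\norm{\nabla f(y^k)-r^k}^2+\epsilon^2$. The messages $M_i^k$ are independent with mean $\nabla f(y^k)-r^k$. By Lemma~\ref{lem:compress}, the variance of $M_i^k$ is at most
\[
\frac{\sigma^2}{Dn_i}+\frac7{D\mu_i}\Big(A+\frac{\sigma^2}{Dn_i}\Big)\le\frac{8\sigma^2}{Dn_i\mu_i}+\frac{7A}{D\mu_i}.
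\]
Since $\sum_in_i\mu_i=B(t)$ and $\sum_in_i^2\mu_i\le B(t)^2$, the conditional variance of $g^k$ is at most
\begin{equation}\label{eq:variance}
8\epsilon^2/D+7A/D\le\nu^2A.
\end{equation}

For a random sequence write $\norm{z^k}_*=(\sum_{k<\bar K}\E\norm{z^k}^2)^{1/2}$. Put $Z=\epsilon\sqrt{\bar K}$, so that $L\Delta\le\nu^2Z^2$, and define
\begin{align*}
U&=L\norm{x^{k+1}-x^k}_*,& E_y&=L\norm{y^k-x^k}_*,\\
E_g&=\norm{g^k-\nabla f(y^k)}_*,& E_r&=\norm{r^k-\nabla f(y^k)}_*.
\end{align*}
All are finite, by induction on the rounds. Lemma~\ref{lem:compress}, \eqref{eq:variance} and the triangle inequality give
\begin{align*}
E_y&\le\nu(U+E_y+Z),\qquad E_g\le\nu(E_r+Z),\\
E_r&\le\sqrt{2L\Delta}+\nu(E_g+E_r+Z)+E_g+(U+2E_y).
\end{align*}
The last line uses the bound on $\nabla f(0)$ and the decomposition
\[
r^{k+1}-\nabla f(y^{k+1})=(r^{k+1}-g^k)+(g^k-\nabla f(y^k))+(\nabla f(y^k)-\nabla f(y^{k+1})).
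\]
The first inequality gives $E_y\le2\nu(U+Z)$. Substitution then gives $(1-3\nu)E_r\le(1+7\nu)(U+Z)$, so $E_r\le3(U+Z)$ and $E_g\le4\nu(U+Z)$. Therefore
\begin{equation}\label{eq:error}
E:=\norm{g^k-\nabla f(x^k)}_*\le6\nu(U+Z).
\end{equation}
When the fastest worker runs alone, $E\le\nu Z$, so \eqref{eq:error} holds in that case too.

Summing Lemma~\ref{lem:descent} gives
\[
U^2\le L\Delta+E^2/2\le\nu^2Z^2+36\nu^2(U^2+Z^2).
\]
Thus $U\le8\nu Z$ and $E\le12\nu Z$. The output $\hat x$ satisfies
\[
\E\dist(0,\partial\Psi(\hat x))^2\le(3U+E)^2/\bar K\le(36\nu\epsilon)^2\le\epsilon^2/30,
\]
so it is $\epsilon$-stationary with probability at least $29/30$.

It remains to count time. The second moments of all inputs to the compressors sum to at most
\[
m(E_r^2+\bar K\sigma^2)+(U+E_y)^2+(E_g+E_r)^2\le CmNK\epsilon^2.
\]
With probability at least $9/10$, every exponent $e$ therefore fits in a header of $Cw$ bits. We abort otherwise, and the success probability remains above $2/3$. By Assumption~\ref{as:link}, a round takes worker $i\in I(t)$ time
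\[
O\big(\ell_i+d/\beta_i+\lceil Dn_i\rceil\tau_i+b_i/\alpha_i\big)=O(t).
\]
A round of the fastest worker alone takes time $O(N\tau_{\min})$. There are $O(K)$ rounds.
\end{proof}

\section{Lower bound analysis}

\subsection{The hard instance}\label{sec:instance}
The construction has an integer parameter $q\ge2$, the number of keys per stage. We use $q=2$ for Theorem~\ref{thm:main}. Assume $K\ge C_0q^5$ and $d\ge C_0K\log(2mNK)$; for $q=2$ the factor $q^5$ is absorbed into the constant of that theorem. Set
\[
a=c_1q^{-3/2},\quad\gamma=\frac a4,\quad\bar L=C_1q^2,\quad T=\Big\lfloor\frac{a^2K}{72\bar L}\Big\rfloor,\quad n=\Big\lfloor\frac d{q+1}\Big\rfloor,\quad H=a^2n,\quad\delta_0=\frac{a^2H}{4d}.
\]
The absolute constants $c_1\le1/100$ and $C_1\ge1$ are fixed in Lemma~\ref{lem:function}, and $C_0$ is chosen last. For large $C_0$,
\begin{equation}\label{eq:sizes}
T\ge\max\{1,cKq^{-5}\},\qquad\delta_0\ge cq^{-7},\qquad n\ge H\ge C_0T\log(2mNK).
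\end{equation}
We also put $Q=3mNK$, which will bound numbers of queries.

\paragraph{Random vectors.}
Fix mutually orthogonal $n$-dimensional subspaces $V_0,\dots,V_q$ of $\R^d$. Let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $V_0$, and put $p_j=v_1+\dots+v_j$, with $p_0=0$. For $0\le j<T$ and $1\le l\le q$, draw independent \emph{keys} $u_{j,l}\sim\mathcal N(0,I_n/n)$ in $V_l$. A key is \emph{regular} if its squared norm lies in $[3/4,2]$. By the standard chi-squared tail bounds, this fails with probability at most $2e^{-n/64}$.

\paragraph{The chain.}
With the conventions $\lambda_0=1$ and $\lambda_{T+1}=0$, let
\[
\Phi(x,\lambda)=\sum_{i=1}^T\Big[(\ip{v_i,x}-\gamma)\lambda_i-\frac{\lambda_i^2}4-\frac{\lambda_i(1-\lambda_{i-1})}8\Big],\qquad
M(x)=\max_{1\ge\lambda_1\ge\dots\ge\lambda_T\ge0}\Phi(x,\lambda).
\]
The Hessian of $\Phi$ in $\lambda$ is at most $-I/4$. So the maximizer $\lambda(x)$ is unique and $4$-Lipschitz, and $\nabla M(x)=\sum_i\lambda_i(x)v_i$. In particular $\norm{\nabla M}\le\sqrt T$. Since $M(0)=0$, also $|M(x)|\le\sqrt T\norm x$.

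Fix a smooth radial function $\chi:\R^d\to[0,1]$ that equals $1$ for $\norm y\le1/20$ and $0$ for $\norm y\ge1/10$, with gradient and Hessian bounded by absolute constants. For every $R>0$, the gradient of $\chi(x/R)M(x)$ has norm at most $C_2\sqrt T$, where $C_2\ge1$ is absolute. Take $R=20(C_2+1)\sqrt T$ and
\[
G(x)=\tfrac12\norm x^2-\chi(x/R)M(x).
\]

\paragraph{The stages.}
Fix smooth nondecreasing functions $\psi:\R\to[0,1]$ and $\phi:\R\to[0,3]$ with bounded first and second derivatives, such that
\[
\psi=0\text{ on }(-\infty,\tfrac14],\qquad\psi=1\text{ on }[\tfrac12,\infty),\qquad\phi'=1\text{ on }[-1,1].
\]
When discussing stage $j<T$ we write $y=x-p_j$, $u_l=u_{j,l}$ for $l\le q$, $u_{q+1}=v_{j+1}$, and $s_l=\ip{u_l,y}/a$. Define
\begin{equation}\label{eq:stage}
P_j(x)=a^2\chi(y)\sum_{l=1}^{q+1}\phi(s_l)\prod_{i<l}\psi(s_i),\qquad f=G-\sum_{j=0}^{T-1}P_j .
\end{equation}
The $P_j$ have disjoint supports. A point has \emph{depth $l$} in stage $j$ if $\norm y<1/10$ and $s_1,\dots,s_l>1/4$; it then has all smaller depths too. At a point that does not have depth $l-1$, the terms of $P_j$ with index at least $l$ vanish together with their gradients. For fixed $y$ with $\norm y\le1/10$ and a random key $u$,
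\begin{equation}\label{eq:guess}
\Pr[\,|\ip{u,y}|>a/4\,]\le2e^{-100a^2n/32}\le2e^{-3H}.
\end{equation}

\paragraph{Scaling.}
The problem given to the protocol has $h=0$ and loss $(L\varrho^2/\bar L)f(x/\varrho)$, where $\varrho=6\epsilon\bar L/(aL)$. Its gradients carry additive noise $\mathcal N(0,\sigma^2I/d)$. For regular keys, Lemma~\ref{lem:function} shows that this loss is $L$-smooth with gap at most $72T\epsilon^2\bar L/(a^2L)\le\Delta$. So Assumptions~\ref{as:smooth} and~\ref{as:noise} hold.

From now on we work with $f$ itself. In these units the goal is $\norm{\nabla f(x)}\le a/6$, and the noise is $\mathcal N(0,\varsigma^2I)$ with
\[
\varsigma^2=a^2N/(36d).
\]
Each worker draws its noise from its own independent sequence.

\paragraph{The ideal execution.}
For $j<T$, obtain $f_j$ from $f$ by imposing $\lambda_{j+1}=\dots=\lambda_T=0$ in $M$, deleting $P_i$ for $i>j$, and deleting the term $l=q+1$ of $P_j$. Then $f_j$ involves only $v_1,\dots,v_j$ and the keys of stages $0,\dots,j$. Put $f_T=f$.

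Order the queries by starting time, breaking ties by worker index. The \emph{ideal execution} maintains a level, initially $0$. If the level is $j<T$ and the next query has depth $q$ in stage $j$, the level becomes $j+1$. Each query is answered with the noisy gradient of $f_{j'}$, where $j'$ is the level after this update. Let $S_j$ be the time at which level $j$ is reached, with $S_0=0$.

Suppose $j<T$ and $S_j<\infty$. Call the queries up to and including the one that produced level $j$ \emph{old}, and later ones \emph{new}. For $j=0$ all queries are new. Condition on the shared randomness, all the $v_i$, the keys of earlier stages, and the old queries with their answers. The keys of stage $j$ and the unused noise retain their original law, because no old answer depends on them.

In the \emph{continuation}, all new queries are answered using $f_j$. It agrees with the ideal execution until a new query of depth $q$ is made. For a given $t$, the \emph{window} is $[S_j,S_j+t]$. A worker \emph{reaches depth $l$} if, in the continuation, it starts a new query of depth $l$ in stage $j$ during the window. A \emph{new bit} is one that is both sent and delivered during the window. Bits sent earlier are fixed by the conditioning.

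Worker $i$ receives at most $\lfloor t/\tau_i\rfloor$ answers to new queries during the window. A link of rate $r$ and latency $\ell$ carries no new bits if $t<\ell$, and otherwise at most $r(t-\ell)+1\le rt$.

\subsection{Milestone lemmas}
The following lemmas are proved in Section~\ref{sec:milestone}. Probabilities in a continuation are conditional as just described.

\begin{lemma}[The chain]\label{lem:chain}
\begin{enumerate}
\item[(a)] If $\ip{v_i,x}\le\gamma$ for all $i>j$, then $\lambda_i(x)=0$ for all $i>j$.
\item[(b)] If $\norm{\nabla G(x)}\le1/100$, then $\norm{x-p_j}\le1/20$ for some $0\le j\le T$.
\item[(c)] If $j<T$ and $y=x-p_j$ has norm at most $1/10$, then $\nabla G(x)=y-2(\ip{v_{j+1},y}-\gamma)_+v_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[The objective]\label{lem:function}
The constants $c_1,C_1$ can be chosen so that the following hold. If the keys of stage $j$ have squared norm at most $2$, then $\norm{\nabla P_j}\le1/200$, with or without the last term of $P_j$. If all keys are regular, then $f$ is $\bar L$-smooth, $f(0)-\inf f\le2T$, and
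\[
\norm{\nabla f(x)}\le a/6\quad\Longrightarrow\quad\norm{x-p_T}\le1/20 .
\]
\end{lemma}

\begin{lemma}[Stage costs add]\label{lem:compose}
Let $t\le N\tau_{\min}$. Suppose that in every continuation, the probability that some worker reaches depth $q$ is at most $1/20$. If the protocol outputs by time $Tt/2$, then on some instance with regular keys it succeeds with probability less than $1/3$.
\end{lemma}

\begin{lemma}[Cut bound]\label{lem:cut}
Fix a continuation, $l\in\{1,\dots,q\}$, a set $A$ of nodes, and a set $A'\subseteq A$ of workers. Suppose that at most $4\delta_0d$ new bits enter $A$ and that $\sum_{i\in A'}\lfloor t/\tau_i\rfloor\le\delta_0N$. Then with probability at most $\sqrt{2Q}\,e^{-H/2}$ do all of the following hold: the keys of the stage are regular, some worker in $A$ reaches depth $l$, and no worker in $A\setminus A'$ reaches depth $l-1$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
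\begin{proof}
Take $q=2$, so that $a$ is an absolute constant and $H=\Theta(d)$. Put $t'=t^*/2$ and $t=\delta t'$, where $\delta\le\delta_0$ is a small absolute constant. Then $B(t')<N$ and $t/\tau_i\le\delta N$ for every $i$. Fix a continuation.

\emph{The first key.} Let $W=\{i:\ell_i\le t',\ d/\beta_i\le t'\}$. A worker outside $W$ receives at most $\delta d$ new bits. Apply Lemma~\ref{lem:cut} to each such worker, with $A=A'=\{i\}$ and $l=1$. Except with probability
\begin{equation}\label{eq:first}
4e^{-n/64}+m\sqrt{2Q}\,e^{-H/2},
\end{equation}
both keys are regular and no worker outside $W$ reaches depth $1$.

\emph{The second key.} Condition on a regular $u_1$. Let $f^\circ$ be $f_j$ with $u_2$ replaced by $0$. Define a linear map $J(x):V_2\to\R^d$ by
\[
J(x)u=-a\nabla_x\big[\chi(y)\psi(s_1)\ip{u,y}\big].
\]
It does not depend on $u_2$, and its operator norm is at most an absolute constant $C_3$. Call a new query a \emph{hit} if $\norm y<1/10$ and $|s_2|>1/4$. Every query of depth $2$ is a hit. Since $\phi(s)=\phi(0)+s$ on $[-1,1]$, a query that is not a hit satisfies
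\[
\nabla f_j(x)=\nabla f^\circ(x)+J(x)u_2.
\]

Consider the \emph{linear process}, in which new answers have mean $\nabla f^\circ(x)+J(x)u_2$ for workers in $W$, and mean $\nabla f^\circ(x)$ for the others. With the same noise, it agrees with the continuation until a hit occurs or a worker outside $W$ reaches depth $1$. In view of \eqref{eq:first}, it suffices to bound the probability of a hit during the window in the linear process.

A worker in $W$ can simulate one answer from a sample $u_2+(\varsigma/C_3)Z$, where $Z$ is standard Gaussian in $V_2$. It applies $J(x)$, adds $\nabla f^\circ(x)$, and adds independent Gaussian noise with covariance $\varsigma^2(I-J(x)J(x)^\top/C_3^2)$. Give worker $i\in W$ its $\lfloor t/\tau_i\rfloor$ samples in advance. Their deviations from their average are independent of the average and of $u_2$. So, with $\theta=\sqrt n\,u_2$, the samples can be generated from independent randomness and
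\[
X_i=\sqrt{\rho_i}\,\theta+Z_i,\qquad\rho_i=\frac{C_3^2\lfloor t/\tau_i\rfloor}{n\varsigma^2}\le\frac{C\lfloor t/\tau_i\rfloor}N .
\]
Set $\rho_i=0$ outside $W$. Then $\rho_i=0$ for all $i\notin I(t')$.

Fix the independent randomness, and let $\Pi$ list the new uplink bits in order of sending time. Every downlink bit sent in the window is a function of earlier bits of $\Pi$. We are therefore in the setting of Lemma~\ref{lem:estimate}, with $b_i\le\alpha_it$, and the queries of worker $i$ in the window are functions of $(\Pi,X_i)$. Moreover,
\[
n\max_i\rho_i\le C\delta d,\qquad\sum_i\rho_i\min\{n,b_i\}\le\frac{C\delta d}N\,B(t')\le C\delta d .
\]
Let $\mathcal E_i$ be the event that worker $i$ makes a hit. By \eqref{eq:guess} we may take $p=2Qe^{-3H}$. The probability of a hit is thus at most
\[
C\delta+2/H+2me^{-H/2}+2mQe^{-H}.
\]
Choose $\delta$ small and then $C_0$ large. By \eqref{eq:sizes}, this quantity and \eqref{eq:first} sum to at most $1/20$. Lemma~\ref{lem:compose} gives $\mathcal T\ge Tt/2\ge cKt^*$.
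\end{proof}

\subsection{Proof of Corollary~\ref{cor:speedup}}
\begin{proof}
For identical workers, \eqref{eq:tstar} gives
\[
t_{\rm par}=\max\Big\{\tau,\ \ell,\ d/\beta,\ N\tau/m,\ \sqrt{N\tau d/(m\alpha)}\Big\}.
\]
This proves the formula. We have $t^*=O(N\tau/m)$ exactly when $m=O(1)$ or each of $\tau,\ell,d/\beta,d/\alpha$ is $O(N\tau/m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}
\begin{proof}
Section~\ref{sec:instance} and the milestone lemmas do not use the topology. Put $t'=t_{\rm net}/2$ and $t=\delta_0t'$. Taking $S$ to be a fastest worker shows that $t\le N\tau_{\min}$.

Call two workers equivalent if no cut of capacity less than $d/t'$ separates them. This is an equivalence relation. For a class $\Gamma$, let $S=\{i\in\Gamma:\tau_i\le t'\}$. Since $t'<t_{\rm net}$, we have $\sum_{i\in S}t'/\tau_i<N$. Hence
\begin{equation}\label{eq:class}
\sum_{i\in\Gamma}\lfloor t/\tau_i\rfloor\le\delta_0N.
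\end{equation}

We define collections of classes $\mathcal W_0\supseteq\mathcal W_1\supseteq\cdots$, starting with all classes. Suppose $\mathcal W_{l-1}$ has $r\ge1$ members. Start with the partition of the nodes into one part. While some part contains two members of $\mathcal W_{l-1}$, split that part along a cut of capacity less than $d/t'$ that separates them. Such a cut divides no class.

After $r-1$ splits, each part $A_\Gamma$ contains exactly one member $\Gamma$ of $\mathcal W_{l-1}$. The boundary capacities of the parts sum to less than $2rd/t'$. So at least half of the parts have boundary capacity at most $4d/t'$. Delete their classes to obtain $\mathcal W_l$. By the choice of $q$, $\mathcal W_q$ is empty.

For a class $\Gamma$ deleted at step $l$, at most $4\delta_0d$ new bits enter $A_\Gamma$. By \eqref{eq:class}, Lemma~\ref{lem:cut} applies with $A=A_\Gamma$ and $A'=\Gamma$. Each class is deleted once. Thus, except with probability
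\[
2qe^{-n/64}+m\sqrt{2Q}\,e^{-H/2}\le1/20,
\]
the keys are regular and none of the corresponding events of that lemma occurs.

In that case, only workers in classes of $\mathcal W_l$ reach depth $l$. This is trivial for $l=0$. If it holds for $l-1$, then no worker in $A_\Gamma\setminus\Gamma$ reaches depth $l-1$, so no worker in a class $\Gamma$ deleted at step $l$ reaches depth $l$. Workers deleted earlier do not even reach depth $l-1$. Hence nobody reaches depth $q$. Lemma~\ref{lem:compose} and \eqref{eq:sizes} give $\mathcal T\ge Tt/2\ge cq^{-12}Kt_{\rm net}$.
\end{proof}

\subsection{Proof of milestone lemmas}\label{sec:milestone}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $z_i=\ip{v_i,x}$. The derivative of $\Phi$ in $\lambda_i$ is
\begin{equation}\label{eq:partial}
\partial_i\Phi=z_i-\gamma-\lambda_i/2-(1-\lambda_{i-1}-\lambda_{i+1})/8 .
\end{equation}

(a) The summands of $\Phi$ with $i>j$ are nonpositive. Setting these $\lambda_i$ to zero is feasible, makes those summands zero, and leaves the others unchanged. The claim follows from uniqueness of the maximizer.

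(b) For $\norm x\ge R/20$ we have $\norm{\nabla G(x)}\ge R/20-C_2\sqrt T\ge1$. So $\norm x<R/20$ and $\nabla G(x)=x-\sum_i\lambda_iv_i$, where $\lambda=\lambda(x)$. In particular $|z_i-\lambda_i|\le1/100$. If all $\lambda_i$ equal $1$, take $j=T$.

Otherwise let $j+1$ be the first index with $\lambda_{j+1}<1$. Increasing this coordinate is feasible, so
\[
0\ge\partial_{j+1}\Phi\ge\lambda_{j+1}/2-\gamma-1/100.
\]
Thus $\lambda_i\le\lambda_{j+1}\le4/100$ for all $i>j$. Suppose the last positive coordinate has index $b>j+1$. Decreasing it is feasible, so
\[
0\le\partial_b\Phi\le\frac1{100}+\frac2{100}-\frac18\cdot\frac{96}{100}<0,
\]
a contradiction. Hence $\sum_i\lambda_iv_i=p_j+\lambda_{j+1}v_{j+1}$, and $\norm{x-p_j}\le1/20$.

(c) Here $\norm x<R/20$. Consider $\lambda_i=1$ for $i\le j$, $\lambda_{j+1}=2(z_{j+1}-\gamma)_+\le1/5$, and $\lambda_i=0$ for $i>j+1$. By \eqref{eq:partial}:
\begin{itemize}
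\item $\partial_i\Phi\ge9/10-\gamma-1/2>0$ for $i\le j$;
\item $\partial_{j+1}\Phi=\min\{0,z_{j+1}-\gamma\}$;
\item $\partial_i\Phi\le1/10-(4/5)/8=0$ for $i>j+1$.
\end{itemize}
These are the optimality conditions on the larger set $[0,1]^T$. Since $\lambda$ is feasible, it equals $\lambda(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:function}]
As a function of $(s_1,\dots,s_{q+1})$, the sum in \eqref{eq:stage} and its first and second partial derivatives are bounded by $Cq$. The vectors $u_l$ are orthogonal with norm at most $\sqrt2$. Hence
\[
0\le P_j\le Ca^2q,\qquad\norm{\nabla P_j}\le Caq^{3/2},\qquad\norm{\nabla^2P_j}\le Cq^2,
\]
and the same holds without the last term. Choose $c_1$ so that $P_j\le1$ and $\norm{\nabla P_j}\le1/200$.

By the product rule and the bounds on $M$, the gradient of $G$ is Lipschitz with constant $5+C\sqrt T/R\le C$. The supports of the $P_j$ are disjoint, so $f$ is $C_1q^2$-smooth for a suitable $C_1$. Also $f(0)\le0$ and
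\[
f(x)\ge\norm x^2/2-\sqrt T\norm x-1\ge-T/2-1\ge-2T.
\]

Now suppose $\norm{\nabla f(x)}\le a/6$. Then $\norm{\nabla G(x)}\le1/100$, so $\norm{x-p_j}\le1/20$ for some $j$. Suppose $j<T$. At $x$ we have $\chi(y)=1$ and $\nabla\chi(y)=0$. Since $\phi$ and $\psi$ are nonnegative and nondecreasing, Lemma~\ref{lem:chain}(c) gives
\[
\nabla f(x)=y-2a(s_{q+1}-\tfrac14)_+u_{q+1}-a\sum_{l=1}^{q+1}\omega_lu_l,\qquad\omega_l\ge\phi'(s_l)\prod_{i<l}\psi(s_i).
\]
If some $l\le q$ has $s_l<1/2$, take the first one. Then
\[
\ip{u_l,\nabla f(x)}\le a\big(s_l-\tfrac34\phi'(s_l)\big)\le-a/4,
\]
as one sees separately for $s_l<-1$ and $-1\le s_l<1/2$. This gives $\norm{\nabla f(x)}\ge a/(4\sqrt2)>a/6$.

Otherwise, with $s=s_{q+1}$,
\[
\ip{u_{q+1},\nabla f(x)}\le a\big(s-2(s-\tfrac14)_+-\phi'(s)\big)\le-a/2,
\]
as one sees separately for $s<-1$, $|s|\le1$ and $s>1$. Both cases contradict the assumption, so $j=T$.
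\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Treat the output as one last query. At most $m(TN/2+1)+1\le Q$ queries are made by time $Tt/2$. In the ideal execution, call a query $x$ made at level $j$ \emph{lucky} if $\norm x<R/10$ and $\ip{v_i,x}>\gamma$ for some $i>j$. Here $j$ is the level before the query is processed.

The event that the $r$th query is made at level $j$, and its location on that event, depend only on $v_1,\dots,v_j$, the keys, the noise and the shared randomness. Given these, each $v_i$ with $i>j$ is uniform on the unit sphere of a space of dimension $n-j$. The spherical cap bound and a union bound over $(r,j,i)$ show that a lucky query occurs with probability at most
\[
QT^2\exp\Big(-\frac{(n-T)\gamma^2}{2R^2}\Big)\le QT^2e^{-cH/T}\le1/20,
\]
by \eqref{eq:sizes}.

A query $x$ at level $j$ that is not lucky receives its true answer. This is clear if $j=T$. If $\norm x\ge R/10$, both gradients equal $x$. Otherwise, Lemma~\ref{lem:chain}(a) shows that truncating $M$ at $j$ or $j+1$ changes neither its value nor its gradient at $x$. The stages $i>j$ contribute nothing, because $\norm{x-p_i}\ge1-\gamma$. Finally, the last term of $P_j$ contributes only if $x$ has depth $q$. In that case the ideal execution uses $f_{j+1}$, which includes it. So the true and ideal executions coincide unless a lucky query occurs.

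Call stage $j$ \emph{fast} if $S_j<\infty$ and $S_{j+1}\le S_j+t$. By hypothesis, the expected number of fast stages is at most $T/20$. If $S_T\le Tt/2$, then at least $T/2$ stages are fast. By Markov's inequality, this has probability at most $1/10$.

With probability at least $17/20$, therefore, the true output $x$ satisfies $\norm x\ge R/10$ or $\ip{v_T,x}\le\gamma$. In both cases $\norm{x-p_T}>1/20$. All keys are regular with probability at least $1-2Tqe^{-n/64}\ge19/20$. By Lemma~\ref{lem:function}, the success probability conditional on regular keys is at most $3/19<1/3$. The same bound then holds for some fixed instance with regular keys.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $f^\circ$ be $f_j$ with $u_l$ replaced by $0$. Define two modifications of the continuation. Under $\mathbb P_1$, new queries from $A\setminus A'$ are answered using $f^\circ$. Under $\mathbb P_2$, all new queries from $A$ are answered using $f^\circ$. Let $\mathcal E$ be the event that the keys are regular and some worker in $A$ reaches depth $l$, with depth still defined by the true keys.

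The gradients of $f_j$ and $f^\circ$ agree at points that do not have depth $l-1$. Coupling with the same noise, we see that the probability in the lemma is at most $\mathbb P_1(\mathcal E)$.

Under $\mathbb P_2$, fix the noise and all keys other than $u_l$. The queries of $A$ in the window are then determined by the new bits entering $A$, of which there are at most $4\delta_0d\le H$. They therefore belong to a list of at most $2^HQ$ points that does not depend on $u_l$. By \eqref{eq:guess},
\[
\mathbb P_2(\mathcal E)\le2^HQ\cdot2e^{-3H}\le2Qe^{-2H}.
\]

Now fix regular keys, and reveal the new answers delivered during the window in the order of their queries. These answers determine $\mathcal E$. Their conditional laws under $\mathbb P_1$ and $\mathbb P_2$ differ for at most $\delta_0N$ of them. For each of these, Lemma~\ref{lem:function} shows that the two Gaussian means are within $1/100$. A shift $\mu$ of $\mathcal N(0,\varsigma^2I)$ has a likelihood ratio with second moment $\exp(\norm\mu^2/\varsigma^2)$. By successive conditioning, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_2$ has second moment at most
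\[
\exp\big(10^{-4}\delta_0N/\varsigma^2\big)\le e^H.
\]
The Cauchy--Schwarz inequality gives $\mathbb P_1(\mathcal E)\le(e^H\,\mathbb P_2(\mathcal E))^{1/2}\le\sqrt{2Q}\,e^{-H/2}$.
\end{proof}

\end{document}
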